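# Sharp Limits of Convex Penalization in Factorisable Multitask Quantile Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Low-rank multitask quantile regression is usually estimated by adding a convex penalty to the check loss. We find the dimensions at which this approach stops working. The design is standard Gaussian, the errors are i.i.d. with a regular density, and the numbers $p$ of covariates and $m$ of responses grow in proportion to the sample size $n$, with $p/n\to\alpha<1$. There is an explicit threshold $\alpha_\tau\le 1/2$, about $0.337$ at the median. If $\alpha>\alpha_\tau$, every nonnegative convex penalty fixed in advance is inconsistent at some coefficient matrix of rank one, although the rank-constrained estimator is consistent. If $\alpha<\alpha_\tau$, an explicit convex penalty has excess risk $O(r/n)$ uniformly over matrices of rank $r$, for $r$ up to a small multiple of $n$. The nuclear norm breaks down earlier, on an explicit curve that passes through $\alpha\approx0.118$ for the median with $m=p$. Beyond this curve, neither data-driven tuning nor another orthogonally invariant convex penalty helps. The results cover approximate minimizers.

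**KEY WORDS:** Quantile regression; multivariate regression; nuclear norm; convex penalty; lower bound; phase transition.

**JEL:** C13, C38, C61.

## 1. Introduction

Risk measurement often calls for the conditional quantiles of hundreds of responses that share the same covariates. Chao, Härdle and Yuan (2015), henceforth CHY, drive these quantiles by a few linear factors. The $\tau$-quantile of response $j$ is then $x^\top\Gamma_j$, where $\Gamma\in\mathbb R^{p\times m}$ has small rank $r$. They estimate $\Gamma$ by approximately minimizing

$$\widehat Q_\tau(S)+\lambda\|S\|_*,\qquad \widehat Q_\tau(S)=\frac1{mn}\sum_{i=1}^n\sum_{j=1}^m\rho_\tau(Y_{ij}-X_i^\top S_j),\tag{1.1}$$

where $\rho_\tau(x)=x(\tau-\mathbf 1\{x\le0\})$. Their bound on the squared prediction error has order $r(p+m)\log(pm)/(mn)$. By analogy with mean regression, they conjecture that it is optimal up to the logarithm.

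Their argument needs $r(p+m)\log(pm)$ to be small relative to $n$ (see Remark 3.4), while their simulations take $p=m=300$ and $n=500$. Nuclear norm penalized least squares needs no such restriction under Gaussian errors and a well-conditioned design (Bunea, She and Wegkamp, 2011; Negahban and Wainwright, 2011). This raises a question: *how large can $p$ and $m$ be before (1.1) fails, and can a better convex penalty move that limit?*

We answer both parts for a standard Gaussian design with i.i.d. errors, when $p/n\to\alpha\in(0,1)$ and $m/n\to\gamma\in(0,\infty)$. The answer involves two noise levels $b_0<a_0$ and a ceiling $\mu$, all explicit functions of $(\tau,\alpha,\gamma)$. In the table, "works" means consistency in excess risk, uniformly over matrices of rank one.

| Regularization | Works if | Fails if | Critical $\alpha$ for $\tau=1/2$, $m=p$ |
|---|---|---|---|
| Nuclear norm, or the best orthogonally invariant convex penalty | $a_0<\mu$ | $a_0>\mu$ | 0.118 |
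| The best non-random convex penalty | $b_0<\mu$ | $b_0>\mu$ | 0.337 |
| Rank constraint | any $\alpha<1$ | | |

On the good side of each boundary, the excess risk has the rate of CHY without the logarithm. On the bad side, its worst case is bounded away from zero.

The reason is a conflict between two requirements. A penalty must be steep enough to suppress the noise in many small columns. But the check loss has bounded slope, so a penalty steeper than $\mu$ causes an error proportional to the size of a large column. Convexity ties the two together, because a matrix with many small columns is an average of matrices with one large column.

The closest idea is due to Bellec (2018), who bounds the risk of penalized least squares from below by a noise barrier and a large signal bias. That bias is finite for squared loss. Here it becomes unbounded at a finite tuning parameter, which creates the thresholds. Celentano and Montanari (2022) give lower bounds over symmetric convex penalties for least squares with one response. Comparing penalties through convex hulls is familiar from atomic norms (Chandrasekaran et al., 2012).

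Upper bounds for low-rank estimation with Lipschitz losses (Elsener and van de Geer, 2018; Tan, Sun and Witten, 2018; Alquier, Cottet and Lecué, 2019) rely on boundedness, curvature or growth conditions, and do not locate these boundaries. The constant $\mu$ comes from the kind of Gaussian comparison used for M-estimators by Thrampoulidis, Abbasi and Hassibi (2018); see also Bellec and Koriyama (2023).

Section 2 defines the estimators and the three constants. Section 3 gives the lower and upper bounds, Section 4 evaluates the thresholds, and Section 5 concludes. Proofs are in the Appendix.

**Notations.** For a matrix $S$, we write $S_j$ for its $j$th column, and $\|S\|$, $\|S\|_*$, $\|S\|_{\rm F}$ for its spectral, nuclear and Frobenius norms. Let $\|S\|_{2,1}=\sum_j\|S_j\|$, and let $\|S\|_{(k)}$ be the sum of the $k$ largest singular values. The coordinate vectors of $\mathbb R^m$ are $e_j$. The orthogonal projection on a subspace $U$ is $\Pi_U$, and $\Pi_U^\perp=I-\Pi_U$. The scalar $g$ is standard normal.

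## 2. Approximate Estimator and Tuning

A *penalty* is a convex function $\mathcal R:\mathbb R^{p\times m}\to[0,\infty]$ that is not identically infinite. It may depend on $n$, on $\tau$ and on the error law. Following CHY, we call $\widehat\Gamma$ a *$\delta$-approximate estimator* if

$$\widehat Q_\tau(\widehat\Gamma)+m^{-1}\mathcal R(\widehat\Gamma)\le\inf_S\{\widehat Q_\tau(S)+m^{-1}\mathcal R(S)\}+\delta.\tag{2.1}$$

Criterion (1.1) corresponds to $\mathcal R=m\lambda\|\cdot\|_*$.

### 2.1. Penalties and Risk

A penalty is *orthogonally invariant* if $\mathcal R(O_1SO_2)=\mathcal R(S)$ for all orthogonal $O_1,O_2$. Our upper bounds use

$$\mathcal R_{a,b}(S)=\min_{S=S'+S''}\{a\|S'\|_*+b\|S''\|_{2,1}\}=\max_{G\in\mathcal K}\langle G,S\rangle,\tag{2.2}$$

where $\mathcal K=\{G:\|G\|\le a,\ \max_j\|G_j\|\le b\}$. Note that $\mathcal R_{a,a}=a\|\cdot\|_*$. This penalty was introduced for outlying columns (Chen, Zhou and Ye, 2011; Xu, Caramanis and Sanghavi, 2012). Here it is useful even though $\Gamma$ has exactly low rank.

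The error $\Delta=\widehat\Gamma-\Gamma$ is measured by

$$\mathcal L(\Delta)=\frac1m\sum_{j=1}^m\min\{\|\Delta_j\|,\|\Delta_j\|^2\}.$$

It is related to the squared prediction error $m^{-1}\|\Delta\|_{\rm F}^2$ by

$$\mathcal L(\Delta)\le m^{-1}\|\Delta\|_{\rm F}^2\le\mathcal L(\Delta)+m\mathcal L(\Delta)^2.\tag{2.3}$$

Since $\min(x,x^2)\ge y(x-y)$ for $x\ge0$ and $0\le y\le1$, we also have, for $0<c\le2$,

$$\|\Delta\|_{2,1}\ge cm\quad\Longrightarrow\quad\mathcal L(\Delta)\ge c^2/4.\tag{2.4}$$

### 2.2. Tuning

The two noise levels are the positive numbers defined by

$$b_0^2=\tau(1-\tau)\alpha,\qquad a_0^2=\tau(1-\tau)\min_{y>0}\frac{(y+\alpha)(y+\gamma)(y+1)}{y}.\tag{2.5}$$

Let $[[x]]_\tau$ be the truncation of $x$ to $[\tau-1,\tau]$. For $k>0$ put $M_1(k)=\mathbb E\{g[[kg]]_\tau\}$ and $M_2(k)=\mathbb E[[kg]]_\tau^2$. The ceiling $\mu\ge0$ and the threshold are given by

$$\mu^2=\sup_{k>0}\{M_1(k)^2-\alpha M_2(k)\},\qquad\alpha_\tau=\sup_{k>0}\frac{M_1(k)^2}{\tau(1-\tau)+M_2(k)}.\tag{2.6}$$

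Directly from these formulas, $b_0<\mu$ if and only if $\alpha<\alpha_\tau$. If $\alpha>\alpha_\tau$, then $\mu^2\le\tau(1-\tau)\alpha_\tau<b_0^2$.

Moreover, $\alpha_\tau\le1/2$. To see this, let $x_+$ and $x_-$ be the $L_2$ norms of the positive and negative parts of $[[kg]]_\tau$. Cauchy–Schwarz gives $M_1\le(x_++x_-)/\sqrt2$. Also $x_+\le\tau/\sqrt2$ and $x_-\le(1-\tau)/\sqrt2$. Hence $2M_1^2\le M_2+\tau(1-\tau)$.

## 3. Theory

All results are stated under the following assumptions.

- **(B1)** (Sampling) $Y=X\Gamma+\varepsilon$, with $\Gamma$ non-random. The entries of $X\in\mathbb R^{n\times p}$ are i.i.d. $N(0,1)$. The entries of $\varepsilon$ are i.i.d. and independent of $X$.
- **(B2)** (Dimensions) $\tau\in(0,1)$ is fixed, $p/n\to\alpha\in(0,1)$ and $m/n\to\gamma\in(0,\infty)$.
- **(B3)** (Density) The error distribution $F$ is fixed and $F(0)=\tau$. It has a bounded density, which is at least $\underline f>0$ on some interval $[-z_0,z_0]$.

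No moments are assumed. The excess check risk of $\Gamma+\Delta$ equals $m^{-1}\sum_j\mathbb E\int_0^{g\|\Delta_j\|}\{F(z)-\tau\}\,dz$. By (B3), it lies between two constant multiples of $\mathcal L(\Delta)$.

Constants may depend on $\tau,\alpha,\gamma,F$ and on fixed tuning constants, but not on $n$, $r$ or $\Gamma$. The abbreviation "w.h.p." means with probability tending to one, uniformly over the non-random vectors, subspaces, matrices and penalties in the statement.

The first lemma gives the meaning of the three constants. Define

$$W_{ij}=\tau-\mathbf 1\{\varepsilon_{ij}\le0\},\qquad Z=n^{-1}X^\top W,\qquad D(v)=\frac1n\sum_{i=1}^n\rho_\tau(-X_i^\top v).$$

Thus $Z$ is the score, and $D(v)$ is the cost of moving a column by $v$ when there is no noise.

**Lemma 3.1.**

1. *For each $\zeta>0$ there is $\theta>0$ such that w.h.p. $\max_j|\,\|Z_j\|-b_0|\le\zeta$, $\|Z\|\le a_0+\zeta$, and at least $2\theta m$ singular values of $Z$ exceed $a_0-\zeta$.*
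2. *We have $\mu>0$. For each $b\in[0,\mu)$ there are $c_0,\theta>0$ such that, for each subspace $U\subset\mathbb R^p$ of dimension at most $\theta n$, w.h.p.*
$$D(v)\ge b\|\Pi_Uv\|+c_0\|v\|\quad\text{for all }v.$$
3. *For each $\mu_1>\mu$ there is $L\ge1$ such that, for each unit vector $u$, w.h.p. every minimizer $v$ of $D$ on $\{v:\langle u,v\rangle=-1\}$ satisfies $D(v)\le\mu_1$ and $\|v\|\le L$.*

The proof is in Section A.1. By parts 2 and 3, $\mu$ is the cheapest price per unit length at which a large column can be shortened.

### 3.1. Lower Bounds for the Approximate Estimator

**Theorem 3.2.** *Assume (B1)–(B3) and $\alpha>\alpha_\tau$. There is $c>0$ with the following properties.*

1. *For every non-random penalty there are a unit vector $u$ and an index $j$ such that, under $\Gamma=m\,ue_j^\top$, w.h.p. every $c$-approximate estimator satisfies*
$$m^{-1}\|\widehat\Gamma-\Gamma\|_{\rm F}^2\ge\mathcal L(\widehat\Gamma-\Gamma)\ge c.$$
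2. *Take any non-random family of at most $e^{cn}$ penalties, each invariant under permutations of the columns. Then there is one such $\Gamma$ for which the conclusion holds w.h.p. for the whole family simultaneously.*

The proof is in Section A.2. Part 1 requires no symmetry, homogeneity or smoothness, and it includes convex constraints. Part 2 covers any data-driven choice from the family, such as cross-validation over a fine grid. The bad matrix has one large column, and it obeys the size condition $\|\Gamma\|_{\rm F}^2=O(pm)$ of Corollary 3.4 in CHY.

Orthogonally invariant penalties fail earlier, and for much smaller signals.

**Theorem 3.3.** *Assume (B1)–(B3) and $a_0>\mu$. There is $c>0$ with the following property. Let $\Gamma=t\,ue_1^\top$, where $\|u\|=1$ and $0<t\le m$. Then w.h.p., simultaneously for all orthogonally invariant penalties, every $(ct/m)$-approximate estimator satisfies*

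$$\|\widehat\Gamma-\Gamma\|\ge ct\qquad\text{or}\qquad\|\widehat\Gamma-\Gamma\|_{2,1}\ge cm.$$

*In particular, $\|\widehat\Gamma-\Gamma\|_{\rm F}\ge c\min(t,\sqrt m)$.*

The proof is in Section A.3. As an example, let the first column of $\Gamma$ consist of ones and let all other entries be zero, so that $t=\sqrt p$. When $a_0>\mu$, the prediction error of (1.1) is bounded away from zero for all $\lambda\ge0$ at once.

**Remark 3.4 (The growth condition of CHY).** Take this example with shifted Gaussian errors. In the notation of CHY, $\nu_\tau$ is bounded below, one may take $B_p=2\sqrt p$, and $\epsilon_{n,\tau,1}\to0$. So their growth condition holds. (We read the inequality $\sigma_{\min}<\sigma_{\max}$ in their (A2) as non-strict.) Their Theorem 3.2 would then give $\|\widehat\Gamma-\Gamma\|_{\rm F}^2=O(\log n)$. It therefore cannot hold as printed.

The discrepancy arises in their Lemma S.2.4(i). To dominate the cubic term there, one needs $\sqrt m\,\|\Delta\|_{L_2(P_X)}\le4\nu_\tau$, and the factor $\sqrt m$ is missing. With this factor restored, the condition asks that $r(p+m)\log(pm)/n$ be small. Their Corollary 3.4 assumes this, and our example does not concern that regime.

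### 3.2. Matching Upper Bounds

**Theorem 3.5.** *Assume (B1)–(B3), and fix $a>a_0$ and $b_0<b<\mu$. There are $\theta,C>0$ with the following property. Let $\operatorname{rank}(\Gamma)\le r$, where $1\le r\le\theta n$. Then w.h.p., for all $\delta\ge0$, every $\delta$-approximate estimator with penalty $\mathcal R_{a,b}$ satisfies*

$$\mathcal L(\widehat\Gamma-\Gamma)\le C\left(\frac rn+\delta\right).\tag{3.1}$$

The proof is in Section A.4. There is no condition on the size or the singular vectors of $\Gamma$, and the tuning depends only on $(\tau,\alpha,\gamma)$. Under (B2), $r/n$ has the same order as $r(p+m)/(mn)$.

For bounded $r$ and $\delta=O(1/n)$, which is the tolerance of CHY in this regime, (2.3) gives a squared prediction error of order $1/n$. This is the minimax order under Gaussian errors (Giraud, 2011).

Call a sequence of non-random penalties *uniformly consistent* if the following holds for every $\zeta>0$ and every $\delta_n\to0$: for $\Gamma$ of rank at most one, w.h.p. all $\delta_n$-approximate estimators have $\mathcal L(\widehat\Gamma-\Gamma)\le\zeta$.

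**Corollary 3.6.** *Assume (B1)–(B3).*

1. *A uniformly consistent sequence exists if $\alpha<\alpha_\tau$, and none exists if $\alpha>\alpha_\tau$.*
2. *The penalty $a\|\cdot\|_*$ is uniformly consistent if $a_0<a<\mu$. If $a_0>\mu$, no orthogonally invariant sequence is uniformly consistent.*

Part 1 combines Theorems 3.2 and 3.5. Part 2 follows from Theorem 3.5 with $a=b$, and from Theorem 3.3 with $t=m$ together with (2.4).

The next result shows that the obstruction is convexity rather than a lack of information.

**Proposition 3.7.** *Assume (B1)–(B3), and let $\operatorname{rank}(\Gamma)\le r$ with $r\ge1$. Then w.h.p., for all $\delta\ge0$, every $\widehat\Gamma$ of rank at most $r$ with $\widehat Q_\tau(\widehat\Gamma)\le\widehat Q_\tau(\Gamma)+\delta$ satisfies (3.1).*

The proof is in Section A.5.

**Remark 3.8 (The window for $\lambda$).** Both ends of the window $a_0<m\lambda<\mu$ are sharp for exact minimizers of (1.1), even if $\lambda$ is data-driven. Fix a constant $\mu'$.

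- If $m\lambda\ge\mu'>\mu$, then w.h.p. $\|\widehat\Gamma-\Gamma\|\ge ct$ at $\Gamma=tue_1^\top$, for any $t>0$.
- If $m\lambda\le\mu'<a_0$, then w.h.p. $\mathcal L(\widehat\Gamma-\Gamma)\ge c$, whatever $\Gamma$ is.

Both claims are proved in Section A.3. By Lemma 3.1, the pivotal rule of CHY has $m\lambda\to2a_0$ in probability. Its worst-case error is therefore unbounded as soon as $2a_0>\mu$.

**Remark 3.9 (Correlated covariates).** Let $X_i\sim N(0,\Sigma)$ with $\Sigma$ invertible. The substitution $S\mapsto\Sigma^{1/2}S$ preserves convexity. So Theorem 3.2 holds for the error $\Sigma^{1/2}(\widehat\Gamma-\Gamma)$, with $\Gamma=m\Sigma^{-1/2}ue_j^\top$. If $\Sigma$ is known, the penalty $\mathcal R_{a,b}(\Sigma^{1/2}S)$ attains the same threshold $\alpha_\tau$.

## 4. Numerical Values of the Thresholds

The values below are rounded evaluations of (2.5) and (2.6), and are not used in the proofs. They do not change when $\tau$ is replaced by $1-\tau$.

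As $\alpha\to0$, we have $\mu^2\to1/(2\pi)$ and $a_0^2\to\tau(1-\tau)\gamma$. The nuclear norm boundary therefore meets the $\gamma$-axis at $1/\{2\pi\tau(1-\tau)\}$.

| $\tau$ | 0.5 | 0.2 | 0.05 | 0.01 |
|---|---|---|---|---|
| $\alpha_\tau$ | 0.337 | 0.365 | 0.426 | 0.471 |
| $1/\{2\pi\tau(1-\tau)\}$ | 0.637 | 0.995 | 3.35 | 16.1 |

At the median, the nuclear norm fails for every $\alpha\in(0,1)$ once $\gamma>2/\pi$. In contrast, $\mathcal R_{a,b}$ works for every $\gamma$ as long as $\alpha<\alpha_\tau$.

## 5. Conclusions and Future Works

Under (B1)–(B3), the guarantee of CHY extends to proportional dimensions up to the curve $a_0=\mu$ and not beyond it. Changing the penalty moves the limit to $\alpha=\alpha_\tau$, and no non-random convex penalty moves it further.

We have not treated the two boundaries themselves, non-Gaussian designs, or general design-dependent penalties such as $\|XS\|_*$. For growing rank, we obtain the rate $r/n$ in excess risk only. Whether it holds for the squared prediction error throughout the same region is open.

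## APPENDIX

**Additional notations.** Write $Q(S)=m\widehat Q_\tau(S)=\sum_jQ_j(S_j)$ and $s_{ij}=\operatorname{sign}(\varepsilon_{ij})$. Checking the signs case by case gives

$$Q_j(\Gamma_j+v)-Q_j(\Gamma_j)=B_j(v)-\langle Z_j,v\rangle,\qquad B_j(v)=\frac1n\sum_i(s_{ij}X_i^\top v-|\varepsilon_{ij}|)_+,\tag{A.1}$$

$$D(v)+\langle Z_j,v\rangle=\frac1n\sum_i(s_{ij}X_i^\top v)_+.\tag{A.2}$$

Subadditivity of $\rho_\tau$ gives

$$Q_j(x+v)-Q_j(x)\le D(v).\tag{A.3}$$

None of $Z$, $D$ and $B_j$ depends on $\Gamma$. We always work on the event $\|X\|\le2\sqrt n$, which holds w.h.p. because $\alpha<1$. On this event, $Q_j$ and $B_j$ are 2-Lipschitz.

### A.1. Proof of Lemma 3.1

*Part 1.* Given $\varepsilon$, we have $Z_j\sim N(0,n^{-2}\|W_j\|^2I_p)$. Also $\mathbb EW_{ij}^2=\tau(1-\tau)$. Hoeffding's inequality, chi-square concentration and a union bound give the claim on the columns.

Next, $ZZ^\top=\tau(1-\tau)X^\top T_nX/n$, where $T_n=WW^\top/\{n\tau(1-\tau)\}$ is independent of $X$. The spectral distribution of $T_n$ tends to a Marchenko–Pastur law $H$, and $\|T_n\|$ tends to its right endpoint $(1+\sqrt\gamma)^2$ (Yin, Bai and Krishnaiah, 1988).

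For $z>(1+\sqrt\gamma)^2$, put $y=\int t(z-t)^{-1}dH(t)$. The Marchenko–Pastur equation reads $z=(y+1)(y+\gamma)/y$, with $y$ ranging over $(0,\sqrt\gamma)$. The function minimized in (2.5) is thus $z(\alpha+y)$. Its derivative is positive for $y\ge\sqrt\gamma$, so its minimum lies in $(0,\sqrt\gamma)$.

By Lemma A.3, $\|Z\|^2\to a_0^2$, which is the right endpoint of the limiting spectrum of $ZZ^\top$. Every neighbourhood of this endpoint has positive limiting mass. This proves part 1.

*Positivity of $\mu$.* Choose $k_0$ with $\mathbb P(\tau-1<k_0g<\tau)=\alpha$, and put $w=[[k_0g]]_\tau$. Gaussian integration by parts gives $M_1(k_0)=k_0\alpha$. So $M_1(k_0)g-\alpha w=\alpha(k_0g-w)$. This variable is positive only where $w=\tau$, and negative only where $w=\tau-1$. Hence

$$0<\mathbb E\rho_\tau\{M_1(k_0)g-\alpha w\}=\mathbb E[w\{M_1(k_0)g-\alpha w\}]=M_1(k_0)^2-\alpha M_2(k_0)=:\nu^2\le\mu^2.\tag{A.4}$$

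*Part 2.* We have $nD(v)=\max\{-w^\top Xv:w\in[\tau-1,\tau]^n\}$. Apply Lemma A.2 with $v$ on the unit sphere and $\psi(v,w)=-nb\|\Pi_Uv\|$.

Since $b<\mu$, there is $k$ with $3c_0:=M_1(k)-\{\alpha M_2(k)+b^2\}^{1/2}>0$. In the auxiliary problem take $w=[[k\mathbf g]]_\tau$, coordinatewise, so that $\|w\|\le\sqrt n$. Split $v=\Pi_U^\perp v+\Pi_Uv$ and use Cauchy–Schwarz to get

$$\frac\phi n\ge\frac{\mathbf g^\top w}n-\left(\frac{\|w\|^2\|\mathbf h\|^2}{n^2}+b^2\right)^{1/2}-\frac{\|\Pi_U\mathbf h\|}{\sqrt n}.\tag{A.5}$$

The first two terms together tend to $3c_0$. W.h.p., $\|\Pi_U\mathbf h\|/\sqrt n\le2\sqrt\theta$. Taking $2\sqrt\theta\le c_0$ proves the claim for unit vectors, and homogeneity extends it to all $v$.

*Part 3.* Evaluate $M_1,M_2$ at $k_0$ and put $\ell=\sqrt{\alpha M_2}/\nu$, so that $\sqrt{1+\ell^2}=M_1/\nu$. Write $v=-u+v'$, with $v'\perp u$ and $\|v'\|\le\ell$. The vector $\mathbf g_0=Xu$ is independent of the restriction of $X$ to $u^\perp$.

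Given $\mathbf g_0$, the convex case of Lemma A.2 applies to $\min_{v'}nD(-u+v')$, with $\psi=w^\top\mathbf g_0$. Choosing $v'=-\ell\mathbf h/\|\mathbf h\|$ gives

$$\phi\le\max_{w\in[\tau-1,\tau]^n}\{w^\top(\mathbf g_0+\ell\mathbf g)-\ell\|\mathbf h\|\|w\|\}.$$

The vector $\xi=(\mathbf g_0+\ell\mathbf g)/\sqrt{1+\ell^2}$ is standard Gaussian. Put $w^*=[[k_0\xi]]_\tau$ and use $\|w\|\ge\langle w,w^*\rangle/\|w^*\|$. Then

$$\frac\phi n\le\frac1n\sum_i\rho_\tau\left(\frac{M_1}\nu\xi_i-\frac{\ell\|\mathbf h\|}{\|w^*\|}w_i^*\right).$$

Since $\ell\|\mathbf h\|/\|w^*\|\to\alpha/\nu$, the right side tends in probability to $\nu\le\mu$, by (A.4). So the minimum of $D$ on the hyperplane is w.h.p. at most $\mu_1$. Part 2 with $b=0$ then bounds the norm of each minimizer by $\mu_1/c_0$. ∎

### A.2. Proof of Theorem 3.2

We construct a matrix whose loss is clearly smaller than that of $\Gamma$ and whose penalty is hardly larger.

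*Step 1: reduction to a Lipschitz penalty.* Put

$$\widetilde{\mathcal R}(S)=\inf_{S'}\{\mathcal R(S')+2\|S-S'\|_{2,1}\}.$$

This function is finite, convex, at most $\mathcal R$, and 2-Lipschitz for $\|\cdot\|_{2,1}$. Since $Q$ is also 2-Lipschitz for this norm, $\inf(Q+\widetilde{\mathcal R})=\inf(Q+\mathcal R)$. So a $\delta$-approximate estimator for $\mathcal R$ is also one for $\widetilde{\mathcal R}$.

Let $\psi_j$ be the mean of $\widetilde{\mathcal R}(m\,\omega e_j^\top)$, for $\omega$ uniform on the unit sphere of $\mathbb R^p$. Relabel the responses so that $\psi_1=\max_j\psi_j$. For now, draw $u$ uniformly on the sphere, independently of $(X,\varepsilon)$, and set $\Gamma=m\,ue_1^\top$.

*Step 2: a matrix with smaller loss.* Fix $\mu<\mu_1<\mu_2<b_0$. Let $v$ be the minimizer of least norm of $D$ on $\{\langle u,v\rangle=-1\}$. By Lemma 3.1, w.h.p. $D(v)\le\mu_1$ and $\|v\|\le L$.

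For $j\ge2$, put $u_j=Z_j/\|Z_j\|$. By Lemma 3.1(1) and Lemma A.1(1), there is $h_0>0$ such that w.h.p.

$$B_j(xu_j)-\langle Z_j,xu_j\rangle\le-\mu_2x\qquad(0\le x\le h_0,\ j\ge2).\tag{A.6}$$

Fix $0<h<\min(1,h_0)/2$ so small that $c_1:=h\{\mu_2(1-hL^2/2)-\mu_1\}>0$. Since $\langle u,v\rangle=-1$,

$$1-h\le\|u+hv\|\le1-h+h^2L^2/2<1.$$

Define

$$u_1=\frac{u+hv}{\|u+hv\|},\qquad\beta=\frac{m(1-\|u+hv\|)}{m-1},\qquad S^\sharp=m(u+hv)e_1^\top+\beta\sum_{j\ge2}u_je_j^\top.$$

Then $0<\beta\le2h\le h_0$. By (A.1), (A.3) and (A.6),

$$Q(S^\sharp)-Q(\Gamma)\le mh\mu_1-(m-1)\beta\mu_2\le-c_1m.\tag{A.7}$$

*Step 3: its penalty.* The matrix $S^\sharp$ is a convex combination of the matrices $m\,u_je_j^\top$, with weights $\|u+hv\|,\beta/m,\dots,\beta/m$. Hence

$$\widetilde{\mathcal R}(S^\sharp)\le\max_j\widetilde{\mathcal R}(m\,u_je_j^\top).$$

Each of $u,u_1,\dots,u_m$ is marginally uniform on the sphere. Indeed, for orthogonal $O$, the map $(X,u)\mapsto(XO^\top,Ou)$ preserves the joint law, and it sends $v$ to $Ov$ and $Z_j$ to $OZ_j$. Independence between these vectors is not needed.

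The function $\omega\mapsto\widetilde{\mathcal R}(m\,\omega e_j^\top)$ is non-random and $2m$-Lipschitz. By concentration on the sphere (Vershynin, 2018, Theorem 5.1.4), it deviates from $\psi_j$ by more than $c_1m/4$ with probability at most $2e^{-c_2n}$. The constant $c_2>0$ does not depend on $\mathcal R$. A union bound over the $m+1$ vectors gives, w.h.p.,

$$\widetilde{\mathcal R}(S^\sharp)\le\psi_1+c_1m/4\le\widetilde{\mathcal R}(\Gamma)+c_1m/2.\tag{A.8}$$

*Step 4: conclusion.* Let $\delta\le c_1/4$. By (A.7) and (A.8), every $\delta$-approximate estimator satisfies

$$(Q+\widetilde{\mathcal R})(\widehat\Gamma)\le(Q+\widetilde{\mathcal R})(S^\sharp)+m\delta\le(Q+\widetilde{\mathcal R})(\Gamma)-c_1m/4.$$

As $Q+\widetilde{\mathcal R}$ is 4-Lipschitz, $\|\widehat\Gamma-\Gamma\|_{2,1}\ge c_1m/16$. Now apply (2.4) and (2.3). By Fubini's theorem, some non-random $u$ has a failure probability no larger than the average over $u$. This proves part 1.

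For part 2, permutation invariance makes all $\psi_j$ equal, so the index $1$ serves every member of the family. Only (A.8) involves an event that depends on the penalty. The union of these exceptional events has probability at most $2(m+1)e^{(c-c_2)n}$, which tends to zero for $c<c_2$. ∎

### A.3. Proof of Theorem 3.3 and Remark 3.8

Fix $\mu<\mu_1<\mu_2<a_0$, and fix $\zeta\in(0,1)$ with $c_1:=(1-\zeta)(\mu_2-\zeta)-\mu_1>0$. Take $v$ and $L$ from Lemma 3.1(3).

Let $Z'$ be $Z$ with its first column replaced by zero. By Lemma 3.1(1) and interlacing, there is $\theta>0$ such that w.h.p. $Z'$ has $q=\lceil\theta m\rceil$ singular values above $\mu_2$. Let $A$ be the sum of the outer products of the corresponding left and right singular vectors. Then

$$A_1=0,\qquad\|A\|=1,\qquad\|A\|_*=q,\qquad\langle Z,A\rangle\ge\mu_2q.$$

Take $h_0$ from Lemma A.1(1) with tolerance $\zeta\theta/2$. Choose $\eta>0$ so small that $\eta\le\zeta\theta h_0/4$ and $4L\sqrt{\eta'}\le\zeta$, where $\eta'=\eta(1+L)$. None of the events used so far involves the penalty. Let $\Delta=\widehat\Gamma-\Gamma$.

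*Step 1: shortening the first column.* Suppose that $\|\Delta\|\le\eta t$. Put $M=\widehat\Gamma+\eta t\,ve_1^\top$, so that $\|M-\Gamma\|\le\eta't$. Let $x_i,y_i$ be the left and right singular vectors of $M$. Then

$$t\langle x_1,u\rangle\langle y_1,e_1\rangle=x_1^\top\Gamma y_1\ge\|M\|-\eta't\ge(1-2\eta')t.$$

After a joint change of sign, $\|x_1-u\|$ and $\|y_1-e_1\|$ are therefore at most $2\sqrt{\eta'}$.

The matrix $G=\sum_{i\le k}x_iy_i^\top$ has norm one and $Gy_1=x_1$. So $\|Ge_1-u\|\le4\sqrt{\eta'}$, and $\langle Ge_1,v\rangle\le-(1-\zeta)$. For every $k$, it follows that

$$\|\widehat\Gamma\|_{(k)}\ge\langle G,\widehat\Gamma\rangle=\|M\|_{(k)}-\eta t\langle Ge_1,v\rangle\ge\|M\|_{(k)}+(1-\zeta)\eta t.\tag{A.9}$$

By (A.3), $Q(M)\le Q(\widehat\Gamma)+\mu_1\eta t$.

*Step 2: fitting the noise.* Suppose that $\|\Delta\|_{2,1}\le\eta m$. Then at most $\eta m/h_0$ columns have $\|\Delta_j\|>h_0$. Use the Lipschitz bound for $B_j$ on these columns, and Lemma A.1(1) on the others. For $0<\beta\le h_0$, identity (A.1) gives

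$$Q(\widehat\Gamma+\beta A)-Q(\widehat\Gamma)\le-\beta\mu_2q+\beta\left(\frac{\zeta\theta m}2+\frac{2\eta m}{h_0}\right)\le-\beta q(\mu_2-\zeta).\tag{A.10}$$

*Step 3: combining the moves.* Suppose that both bounds on $\Delta$ hold. Take $\beta=(1-\zeta)\eta t/q$, which is at most $\eta/\theta\le h_0$, and put $S^\sharp=M+\beta A$. The two moves affect different columns, so

$$Q(S^\sharp)\le Q(\widehat\Gamma)-c_1\eta t.$$

By (A.9), $\|S^\sharp\|_{(k)}\le\|M\|_{(k)}+\beta q\le\|\widehat\Gamma\|_{(k)}$ for all $k$. Von Neumann's trace inequality and summation by parts then give

$$\langle N,S^\sharp\rangle\le\max_{O_1,O_2}\langle N,O_1\widehat\Gamma O_2\rangle\quad\text{for every matrix }N.$$

Thus $S^\sharp$ lies in the convex hull of the matrices $O_1\widehat\Gamma O_2$. Hence $\mathcal R(S^\sharp)\le\mathcal R(\widehat\Gamma)$ for every orthogonally invariant penalty. This contradicts (2.1) whenever $m\delta<c_1\eta t$. The Frobenius bound follows from $\|\Delta\|\le\|\Delta\|_{\rm F}$ and $\|\Delta\|_{2,1}\le\sqrt m\|\Delta\|_{\rm F}$, and the theorem is proved.

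For Remark 3.8, note that Steps 1 and 2 separately use neither $a_0>\mu$ nor $t\le m$, and that Step 2 holds for any $\Gamma$.

- If $m\lambda\ge\mu'>\mu$, choose the constants so that $\mu<\mu_1<(1-\zeta)\mu'$. By (A.9), $M$ has a smaller criterion than $\widehat\Gamma$ unless $\|\Delta\|>\eta t$.
- If $m\lambda\le\mu'<a_0$, choose them so that $\mu'+\zeta<\mu_2<a_0$. By (A.10), $\widehat\Gamma+h_0A$ has a smaller criterion unless $\|\Delta\|_{2,1}>\eta m$. Now use (2.4). ∎

### A.4. Proof of Theorem 3.5

Since $\Gamma$ may be arbitrarily large, we need an exact subgradient of the penalty at $\Gamma$. It must differ from $Z$ by a matrix of low rank, and the loss must dominate each of its columns.

*Step 1: constants.* Fix $\zeta>0$ with $a_0+2\zeta\le a$ and $b_0+3\zeta\le b$. W.h.p., $\|Z\|\le a-\zeta$ and $\max_j\|Z_j\|\le b-2\zeta$.

Take $\theta<\alpha$, and let $U$ be an $r$-dimensional subspace containing the columns of $\Gamma$. Since $b_0<\mu$, we have $\alpha<1/2$. By Lemma 3.1(2) and Lemma A.1(3), there is $c_0>0$ such that, for small $\theta$, w.h.p.

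$$D(v)\ge b\|\Pi_Uv\|+c_0\|v\|,\qquad D(v)+\langle Z_j,v\rangle\ge c_0\|v\|\qquad\text{for all }v,j.\tag{A.11}$$

Fix $\eta>0$ with $(2+a)\eta\le\min(\zeta,c_0/2)$, and decrease $\theta$ so that $2\sqrt\theta\le\eta$. Given $\varepsilon$, the variable $n\|\Pi_UZ_j\|^2$ is dominated by a $\chi^2_r$ variable. Hence w.h.p. $\max_j\|\Pi_UZ_j\|\le\eta$.

*Step 2: reweighting the columns.* Choose $G^0\in\mathcal K$ with $\langle G^0,\Gamma\rangle=\mathcal R_{a,b}(\Gamma)$. Replacing $G^0$ by $\Pi_UG^0$, we may assume that its columns lie in $U$. Then $\|G^0\|_{\rm F}^2\le ra^2$. So the set $J=\{j:\|G^0_j\|>\eta\}$ has at most $ra^2/\eta^2$ elements.

Apply Lemma A.4 to the matrix with rows $G^0_j$, $j\notin J$, written in a basis of $U$. Give weight zero to the indices in $J$. We obtain $\Omega=\operatorname{diag}(\omega_j)$, with $\omega_j\in[0,1]$ and at most $|J|+r/\eta^2$ weights different from one. The orthogonal projection $\Lambda$ on the column space of $\Omega(G^0)^\top$ satisfies $\|\Lambda e_j\|^2=\Lambda_{jj}\le\eta^2$.

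The symmetric matrix $T=\Omega(I-\Lambda)\Omega$ therefore satisfies

$$0\preceq T\preceq I,\quad G^0T=0,\quad Te_j=0\ \ (j\in J),\quad\|Te_j-\omega_j^2e_j\|\le\eta,\quad\operatorname{rank}(I-T)\le Cr.\tag{A.12}$$

*Step 3: subgradients.* For any $\Xi$ with $\|\Xi\|\le1$, put $G=G^0+\Pi_U^\perp(Z+\zeta\Xi)T$. The two summands have orthogonal column spaces and orthogonal row spaces, so $\|G\|\le a$. For $j\in J$, we have $G_j=G^0_j$. For $j\notin J$,

$$\|G_j\|\le\eta+(b-\zeta)+a\eta\le b.$$

Thus $G\in\mathcal K$. Also $\langle G,\Gamma\rangle=\mathcal R_{a,b}(\Gamma)$, since $\Pi_U^\perp\Gamma=0$. Write $\bar G=G^0+\Pi_U^\perp ZT$. Maximizing over $\Xi$ gives, for all $\Delta$,

$$\mathcal R_{a,b}(\Gamma+\Delta)-\mathcal R_{a,b}(\Gamma)\ge\langle\bar G,\Delta\rangle+\zeta\|\Pi_U^\perp\Delta T\|_*.$$

The matrix $E=\bar G-Z=G^0-\Pi_UZT-Z(I-T)$ has rank at most $Cr$ and norm at most $2a$. So $\|E\|_{\rm F}\le C\sqrt r$. By (2.1) and (A.1), the error $\Delta=\widehat\Gamma-\Gamma$ satisfies

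$$m\delta\ge\sum_j\{B_j(\Delta_j)+\langle E_j,\Delta_j\rangle\}+\zeta\|\Pi_U^\perp\Delta T\|_*.\tag{A.13}$$

*Step 4: columns with large error.* We claim that $D(v)+\langle\bar G_j,v\rangle\ge c_0\|v\|/2$ for all $j$ and $v$.

For $j\in J$, the vector $\bar G_j$ lies in $U$ and has norm at most $b$. The claim follows from the first bound in (A.11).

For $j\notin J$, Step 1 and (A.12) give $\|\bar G_j-\omega_j^2Z_j\|\le(2+a)\eta\le c_0/2$. By both bounds in (A.11),

$$D(v)+\omega_j^2\langle Z_j,v\rangle=(1-\omega_j^2)D(v)+\omega_j^2\{D(v)+\langle Z_j,v\rangle\}\ge c_0\|v\|.$$

This proves the claim. Lemma A.1(2) now provides a constant $K$ such that w.h.p.

$$B_j(v)+\langle E_j,v\rangle\ge c_0\|v\|/4\qquad\text{for all }j\text{ and }\|v\|>K.\tag{A.14}$$

*Step 5: conclusion.* Write $\Delta=\Delta^s+\Delta^l$, where $\Delta^s$ keeps the columns of norm at most $K$ and $\Delta^l$ keeps the rest. The matrix $\Delta^s-\Pi_U^\perp\Delta^sT$ has rank at most $Cr$ and Frobenius norm at most $2\|\Delta^s\|_{\rm F}$. Hence

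$$\|\Delta^s\|_*\le\|\Pi_U^\perp\Delta T\|_*+\|\Delta^l\|_{2,1}+C\sqrt r\|\Delta^s\|_{\rm F}.\tag{A.15}$$

Let $c_3,C_3$ be as in Lemma A.1(4). Fix $\vartheta\in(0,1]$ with $\vartheta C_3\le\min(\zeta,c_0/8)$. Because $B_j\ge0$,

$$\sum_jB_j(\Delta_j^s)\ge\vartheta\sum_jB_j(\Delta_j^s)\ge\vartheta c_3\|\Delta^s\|_{\rm F}^2-\vartheta C_3(\|\Delta^s\|_*+1).$$

Insert this bound, (A.14), (A.15) and $|\langle E,\Delta^s\rangle|\le C\sqrt r\|\Delta^s\|_{\rm F}$ into (A.13). We get

$$m\delta\ge\frac{c_0}8\|\Delta^l\|_{2,1}+\vartheta c_3\|\Delta^s\|_{\rm F}^2-C\sqrt r\|\Delta^s\|_{\rm F}-C.$$

Therefore $m\mathcal L(\Delta)\le\|\Delta^l\|_{2,1}+\|\Delta^s\|_{\rm F}^2\le C(r+m\delta)$. Since $m/n\to\gamma$, this is (3.1). ∎

### A.5. Proof of Proposition 3.7

Combine (A.1), Lemma 3.1(2) with $b=0$, and Lemma A.1(2). They give a constant $K$ such that w.h.p.

$$Q_j(\Gamma_j+v)-Q_j(\Gamma_j)\ge c_0\|v\|/2\qquad\text{for all }j\text{ and }\|v\|>K.$$

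Split $\Delta=\Delta^s+\Delta^l$ as above. By Lemma A.1(4),

$$m\delta\ge\frac{c_0}2\|\Delta^l\|_{2,1}+c_3\|\Delta^s\|_{\rm F}^2-(C_3+\|Z\|)\|\Delta^s\|_*-C_3.$$

Here $\|Z\|$ is bounded w.h.p. Also $\|\Delta^s\|_*\le\sqrt{2r}\|\Delta^s\|_{\rm F}$, because $\operatorname{rank}(\Delta^s)\le2r$. The bound (3.1) follows as before. ∎

### A.6. Technical Details for Theorems 3.2, 3.3 and 3.5

**Lemma A.1.** *Under (B1)–(B3), each of the following inequalities holds w.h.p., simultaneously over $j$ and over its other arguments.*

1. *For each $\zeta>0$ there is $h_0>0$ such that $B_j(x+v)-B_j(x)\le\zeta\|v\|$ whenever $\|x\|,\|v\|\le h_0$.*
2. *For each $\zeta>0$ there is $K$ such that $B_j(v)\ge D(v)+\langle Z_j,v\rangle-\zeta\|v\|$ whenever $\|v\|>K$.*
3. *If $\alpha<1/2$, there is $c_0>0$ such that $D(v)+\langle Z_j,v\rangle\ge c_0\|v\|$.*
4. *For each $K$ there are $c_3,C_3>0$ such that, whenever $\max_j\|\Delta_j\|\le K$,*
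$$\sum_jB_j(\Delta_j)\ge c_3\|\Delta\|_{\rm F}^2-C_3(\|\Delta\|_*+1).$$

**Proof.** Let $F_j(z)$ be the fraction of indices $i$ with $|\varepsilon_{ij}|\le z$. For fixed $z$, Hoeffding's inequality shows that $F_j(z)\to\mathbb P(|\varepsilon_{11}|\le z)$ in probability, uniformly in $j$.

*Part 1.* The $i$th summand of $B_j$ can increase only if $|\varepsilon_{ij}|<|X_i^\top(x+v)|$, and it increases by at most $|X_i^\top v|$. For any $z>0$, the fraction of such indices is at most $F_j(z)+16h_0^2/z^2$. By Cauchy–Schwarz,

$$B_j(x+v)-B_j(x)\le2\|v\|\{F_j(z)+16h_0^2/z^2\}^{1/2}.$$

Choose $z$ small, and then $h_0$ small.

*Part 2.* By (A.1), (A.2) and Cauchy–Schwarz,

$$D(v)+\langle Z_j,v\rangle-B_j(v)\le\frac1n\sum_i\min(|\varepsilon_{ij}|,|X_i^\top v|)\le z+2\|v\|\{1-F_j(z)\}^{1/2}.$$

Choose $z$ large, and then $K=2z/\zeta$.

*Part 3.* This is a quantitative form of the separability threshold of Cover (1965). Given $\varepsilon$, the vectors $s_{ij}X_i$, $i\le n$, are i.i.d. standard Gaussian. By (A.2), we may repeat the proof of Lemma 3.1(2) with the box $[0,1]^n$, $b=0$ and $U=\{0\}$.

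Take $w_i=\chi(\mathbf g_i)$, where $\chi(x)=\min(kx_+,1)$. As $k\to0$, the ratio $\{\mathbb Eg\chi(g)\}^2/\mathbb E\chi(g)^2$ tends to $1/2>\alpha$. So for small fixed $k$, the right side of (A.5) has a positive limit. The averages in (A.5) have sub-exponential summands. By Bernstein's inequality, the failure probability is at most $Ce^{-cn}$, which permits a union bound over $j$.

*Part 4.* Condition on an $X$ with $\|X\|\le2\sqrt n$ and $n^{-1}\sum_i|X_i^\top v|\ge c_0\|v\|$ for all $v$. The latter holds w.h.p. by Lemma 3.1(2), since $\rho_\tau(x)\le|x|$. Expectations below are conditional on $X$.

The function $\varphi(x)=\underline f\int_0^{|x|}\min(z,z_0)\,dz$ is convex. By (B3),

$$\mathbb E(s_{ij}x-|\varepsilon_{ij}|)_+=\int_0^x\{F(z)-\tau\}\,dz\ge\varphi(x).$$

Jensen's inequality gives $\mathbb EB_j(v)\ge\varphi(c_0\|v\|)\ge c_3\|v\|^2$ for $\|v\|\le K$.

It remains to bound

$$V(t)=\sup_{\|\Delta\|_*\le t}\sum_j\{\mathbb EB_j(\Delta_j)-B_j(\Delta_j)\}.$$

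Let $N$ be an $n\times m$ matrix of independent random signs. The maps $x\mapsto(s_{ij}x-|\varepsilon_{ij}|)_+$ are 1-Lipschitz and vanish at zero. Symmetrization and contraction (Ledoux and Talagrand, 1991, Theorem 4.12), together with $\mathbb E\|N\|\le C(\sqrt n+\sqrt m)$, give

$$\mathbb EV(t)\le4t\,\mathbb E\|X^\top N\|/n\le Ct.$$

The $(i,j)$ summand ranges over an interval of length at most $|X_i^\top\Delta_j|/n$. The squares of these lengths sum to at most $4t^2/n$. By Lemma A.5, $V(t)\le(C+1)t$ with probability at least $1-e^{-n/16}$.

Every admissible $\Delta$ has $\|\Delta\|_*\le Km$. A union bound over the $O(\log m)$ values $t=1,2,4,\dots$ needed to cover this range completes the proof. ∎

### A.7. Auxiliary Lemmas

**Lemma A.2** (Gordon's comparison, in the form of Thrampoulidis, Oymak and Hassibi, 2014, Theorem II.1 and equation (21)). *Let $G,\mathbf g,\mathbf h$ have independent standard normal entries. Let $v$ and $w$ range over compact sets, and let $\psi$ be continuous. Put*

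$$\Phi=\min_v\max_w\{w^\top Gv+\psi(v,w)\},\qquad\phi=\min_v\max_w\{\|v\|\mathbf g^\top w+\|w\|\mathbf h^\top v+\psi(v,w)\}.$$

*Then $\mathbb P(\Phi<x)\le2\mathbb P(\phi\le x)$. If both sets are convex and $\psi$ is convex-concave, then also $\mathbb P(\Phi>x)\le2\mathbb P(\phi\ge x)$.*

**Lemma A.3** (Silverstein and Choi, 1995; Bai and Silverstein, 1998, Theorem 1.1 and its corollary). *Let $X$ be as in (B1) and (B2). Let $T_n\succeq0$ be non-random $n\times n$ matrices with limiting spectral distribution $H$, and suppose that $\|T_n\|\to h_+=\max\operatorname{supp}H\in(0,\infty)$. Then $X^\top T_nX/n$ has a non-random limiting spectral distribution, and its norm converges in probability to the right endpoint of the support. This endpoint equals*

$$\min_{z>h_+}z\left\{\alpha+\int\frac t{z-t}\,dH(t)\right\}$$

*whenever the minimum is attained.*

**Lemma A.4** (Cohen et al., 2015, Lemma 1). *Let $V$ be a matrix with $r$ columns, and let $\eta>0$. There is a diagonal matrix $\Omega$ with diagonal entries in $[0,1]$, at most $r/\eta^2$ of them different from one, such that the orthogonal projection on the column space of $\Omega V$ has all diagonal entries at most $\eta^2$.*

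**Lemma A.5** (Functional Hoeffding inequality; Wainwright, 2019, Theorem 3.26). *Let $V=\sup_f\sum_kf_k(\xi_k)$, where the $\xi_k$ are independent and the class of $f$ is separable. Suppose that $f_k$ ranges over an interval of length $d_{f,k}$. Then, for $x\ge0$,*

$$\mathbb P(V\ge\mathbb EV+x)\le\exp\left\{-\frac{x^2}{4\sup_f\sum_kd_{f,k}^2}\right\}.$$
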